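# Multiplicity Costs at Most the Margin: Simultaneous Testing of Superiority and Non-inferiority under Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trial with several endpoints is often declared positive when the new treatment is non-inferior on all of them and superior on at least one. The superiority tests are then adjusted for the number of endpoints. We ask how much of this adjustment is needed once the non-inferiority step has been passed. For normal test statistics with arbitrary unknown correlation, we show that the superiority critical value of an endpoint can be capped at $z_\alpha+c$, where $c$ is its standardized margin. Capped endpoints use none of the significance level: the other endpoints may still share all of $\alpha$. This uniformly improves both Holm's procedure and the Bonferroni confidence bounds after the non-inferiority step. No lower cap is valid for all numbers of endpoints. The proof rests on a new conditional inequality of isoperimetric type. For estimated variances, we show that averaging each ordinary Student lower bound with the smallest one gives simultaneous $1-\alpha$ bounds for every sample size, number of endpoints and covariance matrix. These are the largest such bounds that are monotone and ignore the labelling and duplication of endpoints. Two published trials serve as illustrations.

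**Key words:** Superiority and non-inferiority; UI-IU test; familywise error rate; simultaneous confidence bounds; Gaussian isoperimetry.

## 1 Introduction

The benefit of a new treatment can rarely be summarized by one measurement. An asthma trial, for example, records lung function, symptoms and the use of rescue medication. A common requirement is that the treatment improve at least one endpoint and be no worse than the control, up to a stated margin, on any of them. The same rule is used in online experiments with success and guardrail metrics (Schultzberg et al., 2024). Non-inferiority on all endpoints can be tested without adjustment by the intersection-union (IU) principle of Berger (1982). Superiority on some endpoint is a union-intersection (UI) problem, and its critical value ordinarily grows with the number $m$ of endpoints.

Several authors have studied how the two requirements interact. Tamhane and Logan (2004) observe that the non-inferiority step allows the superiority constant of their UI-IU test to be lowered, and they compute the new constant by the bootstrap. Logan and Tamhane (2008) extend this to claims on individual endpoints. Röhmel et al. (2006) prefer to keep the two steps separate. Chen et al. (2023) use one adjusted level $\alpha'$ for all marginal tests, obtained from a bound that involves the margins and the correlations. Their condition forces $\alpha'\le\alpha/(m-1)$, whatever the margins are. When nothing is assumed about the correlations, the standard method is the IU test followed by the procedure of Holm (1979). Brannath et al. (2009) and Ristl et al. (2016) use joint normality to go beyond Bonferroni under arbitrary correlation, for two and three hypotheses.

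Confidence bounds raise a parallel problem. Strassburger et al. (2004) construct bounds compatible with the IU test of two hypotheses. The general constructions of Strassburger and Bretz (2008) and Guilbaud (2008) may return the margin itself as the bound for a rejected hypothesis. Brannath et al. (2024) avoid this for graphical procedures at a small cost in power; see also Brannath and Kluge (2026).

To our knowledge, none of this work asks whether the margin alone limits the cost of multiplicity, regardless of the number of endpoints and their correlations. In this paper we show that it does, and we find the sharp limit. Our main result is that the limit can be combined with a Bonferroni test that spends the whole of $\alpha$ on the other endpoints. The two error bounds combine by their maximum instead of their sum. Our tools are classical: isoperimetry in Gauss space and on the sphere, the symmetrization of Ehrhard (1983), and the rotation argument that underlies the exact tests of Läuter (1996). The new step is the conditional inequality in Lemma 1.

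Section 2 fixes the model and notation. Section 3 develops the capped approach for known variances. Section 4 treats estimated variances. Numerical comparisons and two examples follow in Sections 5 and 6, and Section 7 concludes. Proofs are in the Appendix.

## 2 Preliminaries and Notations

Two groups of sizes $n_1$ and $n_2$ are compared on $m$ endpoints. Observations are independent and $m$-variate normal with a common covariance matrix $\Sigma$. This matrix has positive diagonal entries $\sigma_k^2$ and is otherwise arbitrary; it may be singular. Let $\theta_k$ be the mean difference on endpoint $k$ and $\hat\theta_k$ the difference of sample means. For margins $\epsilon_k,\eta_k\ge0$, the null hypotheses of superiority and non-inferiority are
$$H^S_{0k}:\theta_k\le\epsilon_k\qquad\text{and}\qquad H^{NI}_{0k}:\theta_k\le-\eta_k .$$
The overall null hypothesis is $H_0=(\cap_kH^S_{0k})\cup(\cup_kH^{NI}_{0k})$.

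Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Fix $0<\alpha<1/2$. Let $z_\alpha$ and $t_{d,\alpha}$ be the upper $\alpha$ points of the normal and $t_d$ distributions, where $d=n_1+n_2-2$. The standard error is $s_k=\sigma_k\sqrt{1/n_1+1/n_2}$ in Section 3. In Section 4, $\sigma_k$ is replaced by its pooled estimate $\hat\sigma_k$. Define
$$c_k=\frac{\epsilon_k+\eta_k}{s_k},\qquad T^{NI}_k=\frac{\hat\theta_k+\eta_k}{s_k},\qquad T^S_k=T^{NI}_k-c_k .$$

A UI-IU test with critical values $a_k$ and $b_k$ makes no claim unless
$$T_k^{NI}>a_k\quad\text{for all }k. \tag{1}$$
If (1) holds, it claims non-inferiority on all endpoints, and superiority on each endpoint with
$$T^S_k>b_k. \tag{2}$$
It rejects $H_0$ if there is at least one superiority claim. The familywise error rate $\gamma$ is the probability of making any false claim. Controlling $\gamma$ also controls the Type I error for $H_0$.

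We use three published results. For a Borel set $E$, let $E^\ell$ be its open $\ell$-neighbourhood, with $E^0=E$. For $u\in[0,1]$ and $\ell\ge0$, let $\Psi_\ell(u)=\Phi\{\Phi^{-1}(u)+\ell\}$.

- **(G)** If $G$ is a standard normal vector, then $P(G\in E^\ell)\ge\Psi_\ell\{P(G\in E)\}$ (Borell, 1975; Sudakov and Tsirelson, 1978).
- **(S)** On a sphere with geodesic distance and uniform measure, if $C$ is a cap with the same measure as $E$, then $E^\ell$ has at least the measure of $C^\ell$ (Lévy and Schmidt; see Ledoux, 2001, Section 2.1).
- **(P)** Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa, 1973).

## 3 A Capped Approach

In this section the variances are known and the correlations are unknown.

### 3.1 Type I error probability

Let $Z_k$, $k\in I$, be finitely many jointly normal variables with mean 0 and variance 1. For $z>0$ and $h_k\ge0$, consider the events
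$$A=\{Z_k>z-h_k\text{ for all }k\in I,\ \ Z_k>z+h_k\text{ for some }k\in I\},$$
$$K=\{|Z_k-z|\le h_k\text{ for all }k\in I\}.$$
In a trial, $A$ is the event that the endpoints in $I$ pass the non-inferiority step and produce a superiority claim. On $K$ they pass without producing one, so other endpoints can still cause an error. The following lemma controls both sources of error at once.

**Lemma 1.** *Let $X$ be standard normal and jointly normal with the $Z_k$. For every $b\ge z$,*
$$\frac{P(A)}{\bar\Phi(z)}+P(K\mid X>b)\le1. \tag{3}$$

A proof of Lemma 1 is given in Appendix A.1. The weaker statement $P(A)\le\bar\Phi(z)$ follows from (G) by a standard symmetry argument. The content of (3) is that the level left unused by $A$ is large enough to pay for the event $K$. Equality holds when $I=\{1\}$, $X=Z_1$ and $b=z$.

Now let $Z_j$, $j\in J$, be further standard normal variables, jointly normal with the first ones, and let $b_j\ge z$. Put $\pi=P(A)/\bar\Phi(z)\in[0,1]$. Applying (3) with each $X=Z_j$ gives
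$$P\Big(A\cup\bigcup_{j\in J}\big(K\cap\{Z_j>b_j\}\big)\Big)\le\pi\,\bar\Phi(z)+(1-\pi)\sum_{j\in J}\bar\Phi(b_j)\le\max\Big\{\bar\Phi(z),\sum_{j\in J}\bar\Phi(b_j)\Big\}. \tag{4}$$
When $I$ is empty, $A$ is empty, $K$ is certain, and (4) is Bonferroni's inequality.

**Theorem 1.** *Let $a_k,b_k\ge z_\alpha$ and $J=\{k:a_k+b_k<2z_\alpha+c_k\}$.*

*(a) For all $m$, $\boldsymbol\theta$ and $\Sigma$, the test (1)–(2) has familywise error rate*
$$\gamma\le\max\Big\{\alpha,\ \sum_{j\in J}\bar\Phi(b_j)\Big\}. \tag{5}$$

*(b) Suppose that $a_k=a$, $b_k=b$ and $c_k=c$ for all $k$, with $a+b<2z_\alpha+c$. There is a sequence of equicorrelated models under $H_0$ in which the probability of rejecting $H_0$ tends to $\bar\Phi\{(a+b-c)/2\}>\alpha$ as $m\to\infty$.*

A proof of Theorem 1 is given in Appendix A.2.

With common critical values and margins, the test therefore has level $\alpha$ for all $m$ and all correlations if and only if
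$$(a-z_\alpha)+(b-z_\alpha)\ge c .$$
The total cost of multiplicity is one margin, and it can be divided between the two steps in any way. For $a=b$, the design of Chen et al. (2023), the adjusted level $\alpha'=\bar\Phi(z_\alpha+c/2)$ is valid for every $m$.

### 3.2 Critical values

We now leave the non-inferiority tests unadjusted, so that $a_k=z_\alpha$. By (5), an endpoint tested at $z_\alpha+c_k$ drops out of the Bonferroni count. For a nonempty set $R$ of endpoints, define the effective count and the critical values
$$r(R)=\min\big\{r\in\{1,2,\dots\}:\ \#\{k\in R:z_\alpha+c_k>z_{\alpha/r}\}\le r\big\},$$
$$b_k(R)=\min\{z_\alpha+c_k,\ z_{\alpha/r(R)}\}.$$
The capped step-down procedure is as follows.

1. If $T^{NI}_k\le z_\alpha$ for some $k$, stop without any claim. Otherwise claim non-inferiority on all endpoints and set $R=\{1,\dots,m\}$.
2. Claim superiority on every $k\in R$ with $T_k^S>b_k(R)$, and remove these endpoints from $R$.
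3. Repeat Step 2 until no further claim is made.

**Corollary 1.** *The capped step-down procedure has $\gamma\le\alpha$ for all $m$, $\boldsymbol\theta$ and $\Sigma$. On every data set it makes all the claims made by the IU test followed by Holm's procedure.*

A proof is given in Appendix A.3. The improvement is strict whenever $c_k<z_{\alpha/m}-z_\alpha$ for some $k$, since the first critical value for that endpoint is then below Holm's.

### 3.3 Simultaneous confidence bounds

The bounds obtained from an adjusted testing level are not in general simultaneous. For two independent endpoints with $\alpha=0.05$, $c=1$ and $d=200$, Chen et al. (2023) give $\alpha'=0.0461$. The corresponding bounds have joint coverage $(1-0.0461)^2=0.910$.

After a successful IU test, the standard valid bounds are
$$\max\{\hat\theta_k-z_{\alpha/m}s_k,\ -\eta_k\}; \tag{6}$$
see Strassburger and Bretz (2008) and Guilbaud (2008). Let $L_k=\hat\theta_k-z_\alpha s_k$ be the unadjusted bound. We show that $-\eta_k$ in (6) can be raised to the midpoint between $-\eta_k$ and $L_k$.

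**Theorem 2.** *If $L_j>-\eta_j$ for all $j$, let*
$$\tilde L_k=\max\Big\{\hat\theta_k-z_{\alpha/m}s_k,\ \ -\eta_k+\tfrac12(L_k+\eta_k)\Big\}, \tag{7}$$
*and otherwise let $\tilde L_k=-\infty$. Then $P(\theta_k\ge\tilde L_k\text{ for all }k)\ge1-\alpha$ for all $m$, $\boldsymbol\theta$ and $\Sigma$. The statement is false if $1/2$ is replaced by any larger constant.*

A proof is given in Appendix A.4. When the IU test succeeds, (7) is never below (6). It is strictly larger when $z_\alpha<T_k^{NI}<2z_{\alpha/m}-z_\alpha$. For co-primary endpoints, where $\eta_k=0$, one may always report half of each unadjusted lower bound, or the Bonferroni bound if that is larger.

## 4 Type I error probability with estimated variances

The procedures of Section 3 remain valid in large samples when $\hat\sigma_k$ is substituted for $\sigma_k$. To see this, condition on the $\hat\sigma_k$, which are independent of $\hat{\boldsymbol\theta}$, and let $\hat\kappa=\min_k\hat\sigma_k/\sigma_k$. The proofs then apply (4) with $\hat\kappa z_\alpha$ and $\hat\kappa z_{\alpha/r}$ in place of $z_\alpha$ and $z_{\alpha/r}$. The error probability is thus at most $E\max_{r\le m}r\bar\Phi(\hat\kappa z_{\alpha/r})$. For fixed $m$, this tends to $\alpha$ as $d\to\infty$, uniformly in $\boldsymbol\theta$ and $\Sigma$.

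The part of the argument that does not involve Bonferroni's inequality has a stronger form that holds in finite samples. Let $L_k=\hat\theta_k-t_{d,\alpha}s_k$ now be the ordinary Student bound, and suppose that $\epsilon_k+\eta_k>0$. Define
$$\mu_k=\frac{\theta_k+\eta_k}{\epsilon_k+\eta_k},\qquad\lambda_k=\frac{L_k+\eta_k}{\epsilon_k+\eta_k}=\frac{T_k^{NI}-t_{d,\alpha}}{c_k}.$$
On this scale, non-inferiority means $\mu_k>0$ and superiority means $\mu_k>1$. Any other fixed positive denominators could be used in the next theorem.

**Theorem 3.** *For all $d\ge1$, $m$, $\boldsymbol\theta$ and $\Sigma$,*
$$P\Big\{\mu_k\ge\tfrac12\big(\lambda_k+\min_j\lambda_j\big)\ \text{ for all }k\Big\}\ge1-\alpha. \tag{8}$$

A proof is given in Appendix A.5. The theorem allows $m>d$ and uses no estimate of the correlations.

The bounds in (8) are never below $\min_j\lambda_j$, the common bound supplied by the IU test. They are all positive exactly when that test rejects. Superiority can be claimed on endpoint $k$ when $\lambda_k+\min_j\lambda_j>2$, and the trial is positive when
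$$\min_j\lambda_j>0\quad\text{and}\quad\min_j\lambda_j+\max_j\lambda_j>2 .$$
In particular, the test (1)–(2) has $\gamma\le\alpha$ in finite samples, with the $c_k$ estimated, for either of the choices
$$a_k=t_{d,\alpha},\ \ b_k=t_{d,\alpha}+c_k\qquad\text{or}\qquad a_k=b_k=t_{d,\alpha}+\tfrac12\max_jc_j. \tag{9}$$
Indeed, a superiority claim on endpoint $k$ requires $\min_j\lambda_j>0$ and $\lambda_k>2$ under the first choice. It requires $\min_j\lambda_j>1/2$ and $\lambda_k>3/2$ under the second.

The bounds (8) do not change if the endpoints are relabelled or if one of them is listed twice. A rule with these properties has the form $F(\lambda_k,\{\lambda_1,\dots,\lambda_m\})$, where the second argument is the set of distinct values. Invariance under duplication is an axiom of Arrow and Hurwicz (1972) in decision theory. Here it leads to a best rule.

**Theorem 4.** *Fix $d\ge2$. Suppose that, for every $m$, the quantities $F(\lambda_k,\{\lambda_1,\dots,\lambda_m\})$ are nondecreasing in each $\lambda_j$ and are simultaneous $1-\alpha$ lower bounds for the $\mu_k$ under all $\boldsymbol\theta$ and $\Sigma$. Then*
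$$F(x,V)\le\tfrac12(x+\min V)$$
*for every finite set $V\subset\mathbb R$ and every $x\in V$.*

A proof is given in Appendix A.6.

## 5 Numerical Comparisons

The improvements in Section 3 hold on every data set, so we report their size directly instead of by simulation. In Table 1, the last two rows are marginal probabilities for an endpoint whose unadjusted non-inferiority test has power 90%.

Table 1: Range of the improvements for $\alpha=0.025$

| | $m=2$ | $m=4$ | $m=10$ | $m=100$ |
|---|---|---|---|---|
| Bonferroni critical value $z_{\alpha/m}$ | 2.241 | 2.498 | 2.807 | 3.481 |
| The cap is lower when $c_k$ is below | 0.281 | 0.538 | 0.847 | 1.521 |
| $P(z_\alpha<T_k^{NI}\le z_{\alpha/m})$, where (6) equals $-\eta_k$ | 0.06 | 0.13 | 0.23 | 0.49 |
| $P(z_\alpha<T_k^{NI}<2z_{\alpha/m}-z_\alpha)$, where (7) exceeds (6) | 0.14 | 0.32 | 0.56 | 0.86 |

The gain for confidence bounds occurs often in trials of ordinary power. The gain for testing requires some narrow margins, but it then extends to the other endpoints. Suppose that $m=10$, with $c_k=0.25$ on eight endpoints and $c_k=3$ on two. The effective count is 2, and the first-step critical values are 2.210 and 2.241, respectively. Holm's value is 2.807 for all ten.

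For a common adjusted level with $\alpha=0.05$, $c=0.5$ and $d=200$, the second choice in (9) gives $\alpha'=0.029$ for every $m$. The condition of Chen et al. (2023) gives 0.022 at $m=3$, and less than 0.006 at $m=10$.

## 6 Examples

Both examples use the summary data reproduced by Chen et al. (2023), with $\epsilon_k=0$ and $\alpha=0.025$.

### 6.1 Example 1

The trial of Röhmel et al. (2006) has estimated benefits 2.053 and 0.716, standard errors 0.808 and 0.934, and margins $\eta_1=1$ and $\eta_2=2$. The standardized margins, 1.24 and 2.14, are wide. The capped procedure coincides with Holm's and shows superiority on the first endpoint. The bounds (7) equal the Bonferroni bounds.

The averaged bound (8) for $\theta_1$ is $-0.04$ and would miss this claim. With few endpoints and one strong effect, a rule that must work for every $m$ can be worse than Bonferroni's. The procedures of Section 3 do not have this drawback.

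### 6.2 Example 2

The asthma trial of Zhang et al. (1997) has four endpoints and $d=67$. For illustration, we treat the margins $\eta_k=0.2\hat\sigma_k$ as fixed in advance. Table 2 gives three sets of simultaneous 97.5% lower bounds on the original scales.

Table 2: Lower bounds for the asthma trial

| | FEV$_1$ | SS | PEFR | AMU |
|---|---|---|---|---|
| $\hat\theta_k$ | 8.3 | 0.52 | 14.9 | 0.34 |
| $\eta_k$ | 2.30 | 0.192 | 4.46 | 0.132 |
| $\lambda_k$ | 2.206 | 1.305 | 1.938 | 1.173 |
| Bonferroni bound | 1.19 | −0.073 | 1.12 | −0.068 |
| IU bound | 0.40 | 0.033 | 0.77 | 0.023 |
| Averaged bound (8) | 1.58 | 0.046 | 2.48 | 0.023 |

The averaged bounds exceed the Bonferroni bounds on all four endpoints and show superiority on each.

## 7 Discussions and Conclusions

We have shown that the cost of multiplicity in the UI-IU test is at most one standardized margin. This limit is sharp as the number of endpoints grows. It can be imposed endpoint by endpoint without taking any significance level from the other endpoints. With estimated variances, the same geometry gives simultaneous bounds that are valid in finite samples and optimal among monotone rules that ignore labels and duplicates.

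The results have some limitations. Corollary 1 and Theorem 2 are proved in finite samples only for known variances, and we do not know whether they hold exactly with Student quantiles. The choice between (7) and (8) must be made in advance, since we do not claim validity for their maximum. For a fixed $m$, or when the correlations are estimated as in Logan and Tamhane (2008), smaller critical values may be available. Finally, as in all sharpened UI-IU tests, the superiority conclusion depends on the non-inferiority margins, a feature to which Röhmel et al. (2006) object. These margins must therefore be fixed before the data are seen.

## A Appendix

### A.1 Proof of Lemma 1

*Proof*: The function $\Psi_\ell$ is increasing, with $\Psi_\ell(0)=0$ and $\Psi_\ell(1)=1$. It is concave, because its derivative $\exp\{-\ell\Phi^{-1}(u)-\ell^2/2\}$ is nonincreasing. Hence, for $u,q\in[0,1]$,
$$q\Psi_\ell(u)\le\Psi_\ell(qu),\qquad\Psi_{\ell_1+\ell_2}=\Psi_{\ell_2}\circ\Psi_{\ell_1},\qquad\Psi_\ell\{1-\Psi_\ell(u)\}=1-u. \tag{10}$$

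*Step 1: conditioning on $X$.* Write $Z_k=\langle v_k,(X,Y)\rangle$, where the $v_k$ are unit vectors and $Y$ is a standard normal vector independent of $X$. For $\xi=(t,\tau)\in\mathbb R^2$, put $D_k(\xi,y)=\langle v_k,(t,y)\rangle-\tau$ and
$$f(\xi)=P\{D_k(\xi,Y)>-h_k\text{ for all }k,\ \ D_k(\xi,Y)>h_k\text{ for some }k\},$$
$$g(\xi)=P\{|D_k(\xi,Y)|\le h_k\text{ for all }k\}.$$
Then $f(t,z)=P(A\mid X=t)$ and $g(t,z)=P(K\mid X=t)$. We need three properties of these functions.

First, $D_k(-\xi,-y)=-D_k(\xi,y)$. So $f(-\xi)$ is the probability that $D_k(\xi,Y)<h_k$ for all $k$ and $D_k(\xi,Y)<-h_k$ for some $k$. This event and the two events above are pairwise disjoint, whence
$$f(\xi)+g(\xi)+f(-\xi)\le1. \tag{11}$$

Second, $g$ is even, and it is log-concave by (P). Therefore
$$g(s\xi)\ge g(\xi)\qquad\text{for }|s|\le1. \tag{12}$$

Third, let $\xi'=(t',\tau')$ satisfy $\tau-\tau'\ge|t-t'|$, and put $\ell=\{(\tau-\tau')^2-(t-t')^2\}^{1/2}$. If $|y'-y|\le\ell$, then $|(t',y')-(t,y)|\le\tau-\tau'$. It follows that $D_k(\xi',y')\ge D_k(\xi,y)$ for every $k$. The set of $y$ defining $f(\xi')$ thus contains the $\ell$-neighbourhood of the set defining $f(\xi)$. By (G),
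$$f(\xi')\ge\Psi_\ell\{f(\xi)\}. \tag{13}$$
In particular, $f$ is nonincreasing in $\tau$.

*Step 2: a bound in the plane.* Let $w:\mathbb R\to[0,1]$ be a Borel function. Suppose that, whenever $t_1\le t_2$ and $|t_1+t_2|\le2z$,
$$\Psi_\ell\{w(t_1)\}+w(t_2)\le1,\qquad\text{where }\ell=\{4z^2-(t_1+t_2)^2\}^{1/2}. \tag{14}$$
We claim that
$$\int w\varphi\le\bar\Phi(z). \tag{15}$$

The set $E=\{(t,y)\in\mathbb R^2:\bar\Phi(y)<w(t)\}$ has Gaussian measure $\int w\varphi$. Suppose that $(t_1,y_1)$ and $(t_2,y_2)$ lie in $E$, with $t_1\le t_2$, and that their sum has norm at most $2z$. Then $y_1+y_2\le\ell$, so
$$\Psi_\ell\{w(t_1)\}\ge\Phi(\ell-y_1)\ge\Phi(y_2)>1-w(t_2).$$
This contradicts (14). Hence $E^z$ is disjoint from $-E^z$ and has measure at most $1/2$. By (G), $\Psi_z(\int w\varphi)\le1/2$, which is (15).

*Step 3: rescaling the conditional probabilities.* Fix $t_0>z$ and a number $p\in[0,1)$ with $p\le g(t_0,z)$. Let $q=1-p$ and define
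$$w_0(t)=\begin{cases}f(t,z)/q,&t\le t_0,\\ \{f(t,z)+g(t,z)-p\}/q,&t>t_0.\end{cases}$$
Let $w$ be $w_0$ truncated to the interval $[0,1]$. We show that $w$ satisfies (14).

Take $t_1\le t_2$ with $|t_1+t_2|\le2z$, and put $\xi_i=(t_i,z)$. If $t_i\le t_0$, then $qw(t_i)\le f(\xi_i)$. This always applies to $i=1$, because $t_1\le z$.

Suppose first that $t_2>t_0$. By (10), then (13) applied from $\xi_1$ to $-\xi_2$, and then (11),
$$q\Psi_\ell\{w(t_1)\}\le\Psi_\ell\{f(\xi_1)\}\le f(-\xi_2)\le1-f(\xi_2)-g(\xi_2)=q\{1-w_0(t_2)\}.$$
Since also $\Psi_\ell\le1$, we get $\Psi_\ell\{w(t_1)\}\le1-\max\{w_0(t_2),0\}$. This gives (14).

Suppose next that $t_2\le t_0$. The linear function $(t,\tau)\mapsto t_0\tau-zt$ is nonnegative at $\xi_1$ and nonpositive at $-\xi_2$. It therefore vanishes at some point $\zeta$ of the segment joining them. The second coordinate of $\zeta$ lies in $[-z,z]$, so $\zeta=s(t_0,z)$ with $|s|\le1$. By (12), $g(\zeta)\ge p$.

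The vectors $\xi_1-\zeta$ and $\xi_2+\zeta$ are nonnegative multiples of $(t_1+t_2,2z)$, and their sum is that vector. Thus (13) applies from $\xi_1$ to $\zeta$ and from $\xi_2$ to $-\zeta$, with lengths $\ell_1$ and $\ell_2$ such that $\ell_1+\ell_2=\ell$. Together with (10) and (11), this yields
$$q\Psi_{\ell_1}\{w(t_1)\}+q\Psi_{\ell_2}\{w(t_2)\}\le f(\zeta)+f(-\zeta)\le1-g(\zeta)\le q .$$
Hence $\Psi_{\ell_1}\{w(t_1)\}\le1-\Psi_{\ell_2}\{w(t_2)\}$. Applying $\Psi_{\ell_2}$ to both sides and using (10) gives (14).

We next check that truncation does not decrease the integral. For $|t|\le t_0$, monotonicity in $\tau$, (11) and (12) give
$$f(t,z)\le f(t,zt/t_0)\le1-g(t,zt/t_0)\le q,$$
so $w(t)=w_0(t)$. For $t>t_0$, we have $w_0(t)\le1$ and $w_0(-t)\ge0$. Also $w_0(t)+w_0(-t)\le1$, by (11) and the inequality $f(-t,z)\le f(-t,-z)$. If $w_0(-t)\le1$, then $w\ge w_0$ at both $t$ and $-t$. Otherwise $w(-t)=1$. In either case,
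$$w(t)+w(-t)\ge w_0(t)+w_0(-t).$$
Since $\varphi$ is even, $\int w_0\varphi\le\int w\varphi\le\bar\Phi(z)$.

Put $H(t)=P(K,\,X>t)$. Multiplying the last inequality by $q$ gives
$$P(A)+H(t_0)-p\bar\Phi(t_0)\le(1-p)\bar\Phi(z).$$
Let $p$ increase to $g(t_0,z)$, and write $U=\bar\Phi(z)-P(A)$. As $t_0>z$ was arbitrary,
$$g(t,z)\{\bar\Phi(z)-\bar\Phi(t)\}\le U-H(t)\qquad\text{for all }t>z. \tag{16}$$

*Step 4: integration.* The function
$$Q(t)=\frac{U-H(t)}{\bar\Phi(z)-\bar\Phi(t)}$$
is locally absolutely continuous on $(z,\infty)$. Since $H'(t)=-g(t,z)\varphi(t)$ almost everywhere, (16) says that $Q'\le0$ almost everywhere. Moreover, $Q(t)\to U/\bar\Phi(z)$ as $t\to\infty$. For $b>z$ we conclude that $Q(b)\ge U/\bar\Phi(z)$, which rearranges to
$$\frac{H(b)}{\bar\Phi(b)}\le\frac{U}{\bar\Phi(z)} .$$
This is (3). The case $b=z$ follows by continuity. □

### A.2 Proof of Theorem 1

*Proof*: (a) If $\theta_k\le-\eta_k$ for some $k$, every claim requires $T^{NI}_k>z_\alpha$, which has probability at most $\alpha$.

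Otherwise only superiority claims can be false. Let $S=\{k:\theta_k\le\epsilon_k\}$ and $Z_k=(\hat\theta_k-\theta_k)/s_k$. For $k\in S$ we have $Z_k\ge T^S_k=T_k^{NI}-c_k$. Let $I=S\setminus J$, and put $h_k=b_k-z_\alpha\ge0$ for $k\in I$. For these $k$, condition (1) implies
$$Z_k>a_k-c_k\ge z_\alpha-h_k .$$
A false claim also requires $Z_k>z_\alpha+h_k$ for some $k\in I$, or $Z_j>b_j$ for some $j\in S\cap J$. The error event is therefore contained in the event in (4), with $z=z_\alpha$ and with $S\cap J$ in place of $J$. This proves (5).

(b) Take $\theta_k=\epsilon_k$ for all $k$, and let $h=(b-a+c)/2$. The assumptions give $h>b-z_\alpha\ge0$. For large $m$, let $\kappa_m=h/\sqrt{2\log m}$ and
$$T_k^S=\sqrt{1-\kappa_m^2}\,N_0+\kappa_mN_k,$$
where $N_0,N_1,\dots$ are independent standard normal variables. Then $\max_kT_k^S\to N_0+h$ and $\min_kT^S_k\to N_0-h$ in probability. The test rejects $H_0$ when $\min_kT_k^S>a-c$ and $\max_kT_k^S>b$. In the limit, both conditions become $N_0>(a+b-c)/2$. □

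### A.3 Proof of Corollary 1

*Proof*: The definition of $r$ gives $r(R)\le|R|$, and $r(S)\le r(R)$ whenever $S\subseteq R$. Hence $b_k(S)\le b_k(R)\le z_{\alpha/|R|}$ for $k\in S\subseteq R$. The rest is the usual step-down argument.

If some non-inferiority null hypothesis is true, Step 1 is passed with probability at most $\alpha$. Otherwise let $S$ be the set of true superiority null hypotheses. At the first false claim we have $R\supseteq S$. So an error requires that Step 1 be passed and that $T_k^S>b_k(S)$ for some $k\in S$. Apply Theorem 1(a) to the endpoints in $S$, with $a_k=z_\alpha$ and $b_k=b_k(S)$. The set $J$ has at most $r(S)$ members, each with $\bar\Phi(b_j)=\alpha/r(S)$. Thus $\gamma\le\alpha$.

Let $R^*$ be the set left when the capped procedure stops. Suppose that Holm's procedure rejects some member of $R^*$, and let $k$ be the first. At that moment its remaining set $R$ contains $R^*$, so $T^S_k>z_{\alpha/|R|}\ge b_k(R^*)$. This contradicts the stopping rule. □

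### A.4 Proof of Theorem 2

*Proof*: If $\theta_k\le-\eta_k$ for some $k$, the bounds are finite with probability at most $\alpha$.

Otherwise put $h_k=(\theta_k+\eta_k)/s_k>0$ and $Z_k=(\hat\theta_k-\theta_k)/s_k$. The bounds are finite exactly when $Z_k>z_\alpha-h_k$ for all $k$. In that case, $\tilde L_k>\theta_k$ exactly when $Z_k>\min\{z_\alpha+h_k,z_{\alpha/m}\}$. Let $I=\{k:z_\alpha+h_k\le z_{\alpha/m}\}$, let $J$ be its complement, and take $b_j=z_{\alpha/m}$. By (4), the probability of non-coverage is at most $\alpha$.

For sharpness, it suffices to replace $1/2$ by a constant $\kappa\in(1/2,1]$. Take $h_k=1$ for all $k$. Non-coverage then occurs whenever $\min_kZ_k>z_\alpha-1$ and $\max_kZ_k>z_\alpha+1/\kappa-1$. Theorem 1(b), with $a=z_\alpha$, $b=z_\alpha+1/\kappa-1$ and $c=1$, shows that this can have probability greater than $\alpha$. □

### A.5 Proof of Theorem 3

*Proof*: In the canonical form of the two-sample model there is a $(d+1)\times m$ matrix $Y$ with independent, identically distributed, centred normal rows. Its first row is $\hat{\boldsymbol\theta}-\boldsymbol\theta$. The squares of the other entries of its $k$th column $y_k$ sum to $ds_k^2$.

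Define $\beta\in(0,\pi/2)$ by $\tan\beta=t_{d,\alpha}/\sqrt d$. For a unit vector $u\in\mathbb R^{d+1}$, let
$$\Lambda_u(y)=\langle u,y\rangle-\tan\beta\,\big|y-\langle u,y\rangle u\big| .$$
Then $L_k-\theta_k=\Lambda_e(y_k)$, where $e$ is the first coordinate vector. The law of $Y$ is invariant under left multiplication by orthogonal matrices. We may therefore replace $e$ by a uniformly distributed $u$ independent of $Y$, and then condition on $Y$.

Let $\phi_k(u)=\arcsin(\langle u,y_k\rangle/|y_k|)$. This function is odd and 1-Lipschitz in geodesic distance. The error $\lambda_k-\mu_k$ becomes
$$\delta_k(u)=\frac{|y_k|\sin\{\phi_k(u)-\beta\}}{(\epsilon_k+\eta_k)\cos\beta}.$$
Since each Student bound has error probability $\alpha$, the cap $\{u:\phi_k(u)>\beta\}$, of radius $\pi/2-\beta$, has measure $\alpha$.

Non-coverage in (8) corresponds to the set
$$E=\{u:\text{ for some }j,\ \ \delta_j(u)+\delta_i(u)>\mu_j-\mu_i\text{ for all }i\}.$$
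Let $u,u'\in E$, with respective indices $j$ and $j'$. Take $i=j'$ in the inequality for $u$ and $i=j$ in the inequality for $u'$. Adding the two gives
$$\{\delta_j(u)+\delta_j(u')\}+\{\delta_{j'}(u)+\delta_{j'}(u')\}>0 .$$
So $\delta_k(u)+\delta_k(u')>0$ for some $k$. With $\phi=\phi_k(u)$ and $\phi'=\phi_k(u')$, this reads
$$\sin\Big(\frac{\phi+\phi'}2-\beta\Big)\cos\Big(\frac{\phi-\phi'}2\Big)>0 .$$
The cosine is nonnegative, and the argument of the sine lies in $(-\pi,\pi/2)$. Hence $\phi+\phi'>2\beta$. The geodesic distance from $u$ to $-u'$ is at least $\phi_k(u)-\phi_k(-u')=\phi+\phi'$, so it exceeds $2\beta$.

It follows that $E^\beta$ is disjoint from $-E^\beta$ and has measure at most $1/2$. If $E$ had measure greater than $\alpha$, a cap of the same measure would have radius greater than $\pi/2-\beta$. Then (S) would give $E^\beta$ measure greater than $1/2$. Thus $E$ has measure at most $\alpha$, and averaging over $Y$ completes the proof. □

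### A.6 Proof of Theorem 4

*Proof*: By a change of location and scale, we may take $\eta_k=0$ and $\epsilon_k=1$. Let $x_-=\min V$, $x_+=\max V$ and $h=(x-x_-)/2$. Suppose that $F(x,V)>\mu$, where $\mu=x_-+h+2\delta$ and $\delta>0$.

We first note that the bound for endpoint $j$ is at least $F(x,V)$ whenever
$$\lambda_j\ge x,\qquad\min_k\lambda_k\ge x_-,\qquad\max_k\lambda_k\ge x_+. \tag{17}$$
Indeed, appending $|V|$ copies of the largest coordinate leaves the bound unchanged. We can then lower $\lambda_j$ to $x$, the other original coordinates to $x_-$, and the copies to the elements of $V$. By monotonicity this does not raise the bound, and the result is $F(x,V)$.

We now use the notation of Appendix A.5, with $\Lambda=\Lambda_e$. Let $w_0,w_1,\dots$ be independent standard normal vectors in $\mathbb R^{d+1}$. Put $\varrho=h\cos\beta$ and $\kappa_m=\varrho/\sqrt{2\log m}$. For $\sigma>0$, consider $m+1$ endpoints with
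$$y_k=\sigma w_0+\kappa_mw_k,\quad\mu_k=\mu\qquad(k\le m),$$
$$y_{m+1}=\sigma w_0,\quad\mu_{m+1}=x_++2\delta .$$
This is an instance of the model, and $\lambda_k=\mu_k+\Lambda(y_k)$.

Write $w_0=(N,W)$ with $N\in\mathbb R$ and $W\in\mathbb R^d$, and let $v=(\cos\beta,-\sin\beta\,W/|W|)$. As $m\to\infty$, both $\max_{k\le m}|\kappa_mw_k|$ and $\max_{k\le m}\langle v,\kappa_mw_k\rangle$ tend to $\varrho$ in probability. Consequently, the distance from $\varrho v$ to the nearest $\kappa_mw_k$ tends to zero in probability.

The function $\Lambda$ is Lipschitz with constant $1/\cos\beta$. If $\sigma|W|>\varrho$, direct calculation gives $\Lambda(\sigma w_0+\varrho v)=\Lambda(\sigma w_0)+h$. On the event
$$B=\{\Lambda(\sigma w_0)>-\delta,\ \ \sigma|W|>\varrho\},$$
we therefore have
$$\min_{k\le m}\lambda_k\ge x_-+\delta-o_P(1),\qquad\max_{k\le m}\lambda_k\ge x+\delta-o_P(1),\qquad\lambda_{m+1}>x_+ .$$
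So, on $B$ and outside an event of vanishing probability, (17) holds for some $j\le m$. The bound for that endpoint exceeds $\mu_j=\mu$. The non-coverage probability thus has lower limit at least $P(B)$.

Finally, as $\sigma\to\infty$,
$$P(B)\ge P\big(N>|W|\tan\beta-\delta/\sigma\big)-P\big(|W|\le\varrho/\sigma\big)=\alpha+\frac\delta\sigma\,E\varphi(|W|\tan\beta)+O(\sigma^{-2}),$$
because $d\ge2$. This exceeds $\alpha$ for large $\sigma$, a contradiction. □
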